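# Reversal Margins Beyond Gaussian Tasks: The Subgaussian Threshold for Evidence Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Two frozen codes can exchange rank when the evidence about the task changes. In the quadratic model of Anonymous (2026), this reversal is guaranteed under a Gaussian task prior. We determine how far that assumption can be relaxed without losing the margin of the reversal, when any task-only experiment is available at no charge. For every isotropic $K$-subgaussian prior and every pair of codes, some experiment attains a fraction $cK^{-6}$ of the Gaussian margin, in every dimension. For symmetric priors the fraction is $c/(K^2\log^2(2K))$, and the exponent two is optimal. Conversely, $p$-wise independent signs in $d$ dimensions can retain only a fraction $O((p/d)\log(ed/p))$. Among classes of priors defined by a nondecreasing bound $\omega(p)\ge2\sqrt p$ on the $L^p$ norms of their marginals, a dimension-free fraction survives exactly when $\omega(p)=O(\sqrt p)$. For symmetric priors and finite $\omega(4)$, we determine the worst fraction up to logarithms.

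## 1 Introduction

Anonymous (2026) show that, in a quadratic control model, a frozen code recovers the value $\operatorname{tr}(\Lambda_\phi R_Y)$. The matrix $\Lambda_\phi$ records the action motion that the code can execute. The matrix $R_Y$ records the task variation that the evidence resolves. If $\Lambda_1-\Lambda_2$ is indefinite and the task is Gaussian, revealing one eigendirection of the whitened difference favors the first code and revealing another favors the second.

That construction uses Gaussianity in an essential way. Let the task $\vartheta$ consist of two independent signs, and take
$$u=(2,1)/\sqrt5,\qquad v=(1,-2)/\sqrt5,\qquad \Lambda_1-\Lambda_2=uu^\top-vv^\top .$$
Each of $u^\top\vartheta$ and $v^\top\vartheta$ determines both signs. Both experiments therefore resolve the whole task, and both comparisons are ties. Evidence meant for one code has leaked to the other.

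A designer can try to prevent this with nonlinear, randomized evidence. The leak must be removed exactly if the guarantee is to cover all pairs of codes, because the competing code may put arbitrarily large weight on the leaked directions. The question is how much of a subspace can be resolved while the posterior mean of its orthogonal complement stays at zero.

We show that a subgaussian prior always permits a constant fraction. No independence, symmetry, density, or log-concavity is needed. We then construct priors for which every experiment falls far short of the Gaussian margin. Together, the two results show that subgaussianity is the exact limit of a dimension-free guarantee on the scale of moment-growth conditions.

## 2 Code Contrasts and Task Evidence

We use the model of Anonymous (2026, Proposition 4), with unconstrained actions. At history $W$ and task $\vartheta\in\mathbb R^d$, action $a$ loses
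$$\tfrac12\|a-a_0(\phi(W))-J(W)\vartheta\|_{H(W)}^2 .$$
The curvature $H$ is uniformly positive definite, and the quadratic moments are finite. An *experiment* is an arbitrary Markov kernel that produces $Y$ from $\vartheta$, with $W$ independent of $(\vartheta,Y)$. For a centered task, put
$$m(Y)=\mathbb E[\vartheta\mid Y],\qquad R_Y=\mathbb E[m(Y)m(Y)^\top],$$
$$L_\phi=\mathbb E[H\mid\phi(W)]^{-1}\mathbb E[HJ\mid\phi(W)],\qquad \Lambda_\phi=\tfrac12\mathbb E[L_\phi^\top HL_\phi].$$
Their proposition states that the Bayes regret of $\phi$ is a code-independent constant minus $\operatorname{tr}(\Lambda_\phi R_Y)$.

After whitening, the prior is *isotropic*: it has mean zero and covariance $I$. The advantage of code 1 over code 2 is then $\operatorname{tr}(\Delta R_Y)$, where $\Delta=\Lambda_1-\Lambda_2$. Write $\Delta_\pm$ for the positive and negative parts of $\Delta$.

Every symmetric matrix $\Delta$ arises from two one-bit codes with identical nominal control. Take independent signs $W=(W_1,W_2)$, codes $\phi_i=W_i$, and
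$$a_0=0,\qquad H=2I,\qquad J=W_1\Delta_+^{1/2}+W_2\Delta_-^{1/2}.$$

**Definition 1 (Margin and retained fraction).** *For an isotropic prior,*
$$\mathsf M_\vartheta(\Delta)=\sup_Y\operatorname{tr}(\Delta R_Y),\qquad 
\kappa(\vartheta)=\inf_{\Delta:\ \Delta_+\ne0}\frac{\mathsf M_\vartheta(\Delta)}{\operatorname{tr}\Delta_+}.$$

Since $0\preceq R_Y\preceq I$, the margin is at most $\operatorname{tr}\Delta_+$. A Gaussian prior attains this bound by revealing the positive eigenspace. Thus $\kappa$ is the fraction of the Gaussian margin that is guaranteed for all pairs of codes.

The same fraction bounds the value of switching codes. By Equation (11) of Anonymous (2026), the best switching value over two equally likely experiments is $\frac12\min\{\mathsf M_\vartheta(\Delta),\mathsf M_\vartheta(-\Delta)\}$.

Throughout, $c$ and $C$ are positive universal constants, and $P_E$ is the orthogonal projection onto $E$.

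## 3 Dimension-Free Margins

A prior is *$K$-subgaussian* if $\mathbb Ee^{\langle u,\vartheta\rangle}\le e^{K^2|u|^2/2}$ for all $u$. Isotropy forces $K\ge1$. A prior is *symmetric* if $-\vartheta$ has the same law as $\vartheta$.

**Theorem 2 (Resolution without leakage).** *Let $\vartheta$ be isotropic and $K$-subgaussian. Set $\kappa_K=cK^{-6}$ in general, and $\kappa_K=c/(K^2\log^2(2K))$ if $\vartheta$ is symmetric. For any orthonormal $e_1,\dots,e_k$ with span $E$, there is an experiment such that*
$$m(Y)\in E\ \text{ almost surely},\qquad \sum_{i\le j}\mathbb E\langle m(Y),e_i\rangle^2\ge\kappa_K\,j\quad(1\le j\le k).\tag{1}$$
*Consequently $\kappa(\vartheta)\ge\kappa_K$, and every matrix $0\preceq R\preceq\kappa_KI$ equals $R_Y$ for some experiment.*

The last statement transfers the whole Gaussian value table. For each experiment under the Gaussian prior, there is one under $\vartheta$ that multiplies the recovered value of every code by exactly $\kappa_K$. All rankings are preserved, among any number of codes.

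The proof starts from a posterior mean that is nearly a multiple of a Gaussian vector in $E$ but has a small component in $E^\perp$. Part of this leak is conditionally Gaussian. Withholding a few directions makes the covariance of that part small in operator norm, and a second posterior mean then cancels it up to a higher-order error. Repeating the step drives the leak to zero at a summable cost. Appendix B gives the argument.

## 4 The Tail Frontier

Independent signs are $1$-subgaussian, so they retain a constant fraction of every Gaussian margin. Matching their moments up to any fixed order is not enough.

**Theorem 3 (Limited independence loses the margin).** *For integers $2\le p\le d$, there are a symmetric prior on $\{-1,1\}^d$ with $p$-wise independent uniform coordinates and a subspace $E$ of dimension $\lfloor d/2\rfloor$ such that $\Delta=P_E-144P_{E^\perp}$ satisfies*
$$\mathsf M_\vartheta(\Delta)\le Cp\log(ed/p),\qquad \operatorname{tr}\Delta_+=\lfloor d/2\rfloor .$$

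For fixed $p$, the same two one-bit codes have switching value of order $d$ under independent signs and $O(\log d)$ under this prior.

To compare the two theorems, let $\omega:[2,\infty)\to(0,\infty]$ be nondecreasing, with $\omega(p)\ge2\sqrt p$. Let $\kappa_\omega(d)$ be the infimum of $\kappa(\vartheta)$ over isotropic priors on $\mathbb R^d$ that satisfy
$$\|\langle u,\vartheta\rangle\|_{L^p}\le\omega(p)\qquad(|u|=1,\ p\ge2).\tag{2}$$
Let $\kappa^{\rm sym}_\omega(d)$ be the same infimum over symmetric priors. Define
$$B_\omega(d)=\sup_{p\ge2}\frac{\min\{\omega(p)^2,d\}}{p}.$$

**Theorem 4 (Tail frontier).** *For such an envelope $\omega$,*
$$\inf_d\kappa_\omega(d)>0\quad\Longleftrightarrow\quad\sup_p\frac{\omega(p)}{\sqrt p}<\infty .$$
*If $\omega(4)<\infty$, $d\ge2$, and $B=B_\omega(d)$, then*
$$\frac{c_\omega}{B\log^2(2B)}\le\kappa^{\rm sym}_\omega(d)\le\frac{C\log(2B)}{B},\tag{3}$$
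*where $c_\omega>0$ depends only on $\omega(4)$.*

For symmetric priors this gives the following rates.

| Moment envelope | Worst retained fraction |
|---|---|
| $\omega(p)\asymp\sqrt p$ | constant |
| $\omega(p)\asymp p^{1/\beta}$, $0<\beta<2$ | $d^{\beta/2-1}$, up to logarithms |
| $\omega(4)<\infty$ and $\omega(p)=\infty$ for large $p$ | $d^{-1}$, up to logarithms |

In particular, exponential tails can already cost a factor $\sqrt d$, up to logarithms. Appendix C proves Theorems 3 and 4.

## 5 Related Work and Discussion

Maximizing $\operatorname{tr}(\Delta R_Y)$ is quadratic Bayesian persuasion. The bound $\operatorname{tr}\Delta_+$ and its Gaussian optimality are due to Tamura (2018). Massicot and Langbort (2022) relate its exactness to rotation invariance of the prior. Sayin and Başar (2022) give an exact completely positive formulation for finite priors and note that the bound is not tight in general. Theorem 2 shows that it is tight up to a factor depending only on $K$. We know of no earlier dimension-free bound that covers all subgaussian priors.

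The main external input is the convex-order comparison of van Handel (2025), which builds on Talagrand (1987) and Liu (2025). It dominates a subgaussian vector by a Gaussian. The reverse domination is unavailable, since a bounded vector dominates no nonzero Gaussian.

Combining Gaussian domination with the Mehler semigroup is the method that Pisier (2017) uses for Sidon systems, and its logarithmic refinement goes back to Méla (1982). Lemma 6 adapts both ideas. That method leaves an error, and the new step, Lemma 7, is what removes it. The withholding step resembles the freezing of constraints in partial coloring (Lovett and Meka, 2015). Stopping in directions of large accumulated covariance also appears in the preprint arXiv:2612.43060. Alternating smoothing with correction follows the Nash–Moser pattern.

Theorem 3 combines two standard tools: small sample spaces from linear codes (Alon et al., 1986) and a bound on random sections (Liaw et al., 2017).

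The positive result is an existence statement over unrestricted experiments. It gives no efficient construction and does not price acquisition. The negative result applies to every restricted class of task-only interfaces. Two quantitative gaps remain: the logarithms in (3), and the exponent of $K$ for asymmetric priors, which we place only between two and six.

## Appendix Guide

Appendix A translates experiments into convex order. Appendix B proves the dimension-free guarantee. Appendix C constructs the hard priors and proves the tail frontier.

## A Experiments and Convex Order

Write $X\le_{\rm cx}V$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(V)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. It suffices to test Lipschitz convex functions. The relation forces equal means and is preserved by linear maps. For fixed $V$, it is preserved by mixtures and $L^2$ limits of $X$.

Jensen's inequality gives $\mathbb E[X\mid\mathcal F]\le_{\rm cx}X$. For $a,b>0$ and any joint law of $(X,X')$,
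$$X\le_{\rm cx}aV,\quad X'\le_{\rm cx}bV\quad\Longrightarrow\quad X+X'\le_{\rm cx}(a+b)V.\tag{4}$$
Indeed, $X+X'$ is a convex combination of $\frac{a+b}aX$ and $\frac{a+b}bX'$. If $V$ is centered, taking $X'=0$ shows that the multiplier of $V$ may always be increased.

By Strassen (1965), $M\le_{\rm cx}\vartheta$ holds exactly when there is a coupling with $\mathbb E[\vartheta\mid M]=M$. The laws of posterior means are therefore exactly the laws dominated by $\vartheta$.

**Lemma 5 (Attainable covariances).** *For an isotropic prior and $t\ge0$, we have $\kappa(\vartheta)\ge t$ if and only if every $0\preceq R\preceq tI$ equals some $R_Y$.*

*Proof.* The set $\mathcal R=\{\mathbb EMM^\top:M\le_{\rm cx}\vartheta\}$ is convex, by mixing. For $M\le_{\rm cx}\vartheta$ and $b\ge0$,
$$\mathbb E(|M|^2-b)_+\le\mathbb E(|\vartheta|^2-b)_+ .$$
The dominated laws are thus tight, with uniformly integrable squared norms. Weak limits remain dominated and their covariances converge, so $\mathcal R$ is compact.

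The support function of $\mathcal R$ is $\mathsf M_\vartheta(\Delta)$, and that of $\{0\preceq R\preceq tI\}$ is $t\operatorname{tr}\Delta_+$. Inclusion of compact convex sets is equivalent to the inequality between their support functions. □

## B Removing the Leak

Let $\gamma_n$ be standard Gaussian measure on $\mathbb R^n$, with orthonormal Hermite basis $(\Psi_\alpha)$. For $|\rho|\le1$, the Mehler operator
$$T_\rho f(x)=\int f\big(\rho x+\sqrt{1-\rho^2}\,y\big)\,d\gamma_n(y)$$
multiplies $\Psi_\alpha$ by $\rho^{|\alpha|}$. It is a conditional expectation between two standard Gaussian vectors, so $T_\rho f(G)\le_{\rm cx}f(G)$ for $G\sim\gamma_n$.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random vectors, $\|X\|_2^2=\mathbb E|X|^2$.

### B.1 An approximately linear posterior mean

Call $F\in L^2(\gamma_d;\mathbb R^d)$ an *$\eta$-linearizer for $V$* if $F(G)\le_{\rm cx}V$ and
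$$\big\|\mathbb E[F(\zeta+\zeta')\mid\zeta]-\zeta\big\|_2^2\le\eta^2\|Q\|\operatorname{tr}Q\tag{5}$$
whenever $0\preceq Q\preceq I$ and $\zeta\sim N(0,Q)$, $\zeta'\sim N(0,I-Q)$ are independent.

**Lemma 6 (Linearizers).** *Let $\vartheta$ be isotropic and $K$-subgaussian, and let $0<\eta\le1$. Then $s\vartheta$ has an $\eta$-linearizer for some $0<s\le C_\eta K^3$. If $\vartheta$ is symmetric, one can take $s\le C_\eta K\log(2K)$. The constant $C_\eta$ depends only on $\eta$.*

*Proof.* We use van Handel (2025, Corollary 1.2). It gives a universal $C_0\ge1$ with the following property. If $X$ is centered and $\mathbb P(|\langle u,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$, then $X$ can be coupled with a standard Gaussian $G$ so that $X=C_0\mathbb E[G\mid X]$.

Apply this to $\vartheta/K$ and set $f(G)=C_0K\,\mathbb E[\vartheta\mid G]$. Then
$$f(G)\le_{\rm cx}C_0K\vartheta,\qquad \mathbb Ef(G)=0,\qquad \mathbb E[f(G)G^\top]=\mathbb E[\vartheta\vartheta^\top]=I.$$
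So the degree-one Hermite part of $f$ is the identity, and $f(G)$ is $A$-subgaussian with $A=C_0K^2$.

Fix $0\ne Q\preceq I$ with eigenvalues $q_i\ge0$. Expand $f=\sum_\alpha f_\alpha\Psi_\alpha$ in an eigenbasis of $Q$. Then
$$\big\|\mathbb E[f(\zeta+\zeta')\mid\zeta]\big\|_2^2=\sum_{j\ge1}a_j(Q),\qquad a_j(Q)=\sum_{|\alpha|=j}q^\alpha|f_\alpha|^2 .$$

For a probability measure $\pi$, the entropy inequality gives
$$\Big\langle u,\int f\,d\pi\Big\rangle\le\mathrm{KL}(\pi\|\gamma_d)+A^2|u|^2/2 .$$
Optimizing over $u$ yields $|\int f\,d\pi|^2\le2A^2\,\mathrm{KL}(\pi\|\gamma_d)$. Take $\pi=N(\zeta,I-Q)$ and average over $\zeta$. If $Q\preceq I/2$, this gives
$$\sum_ja_j(Q)\le-A^2\log\det(I-Q)\le2A^2\operatorname{tr}Q .$$
For general $Q\preceq I$, apply this bound to $Q/(2\|Q\|)$ and multiply by $\|Q\|^2$. Since $a_j$ is homogeneous of degree $j$ and $\|Q\|^{2-j}\ge1$ for $j\ge2$,
$$\sum_{j\ge2}2^{-j}a_j(Q)\le A^2\|Q\|\operatorname{tr}Q.\tag{6}$$

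Let $\nu$ be a finitely supported signed measure on $[-1,1]$, with moments $\nu_j$ and $\nu_1=1$. For $F=\int T_\rho f\,d\nu(\rho)$, the left side of (5) equals $\sum_{j\ge2}\nu_j^2a_j(Q)$. By (6), condition (5) holds if
$$\sup_{j\ge2}2^j\nu_j^2\le\eta^2/A^2.\tag{7}$$

In general, take $\nu=\lambda^{-1}\delta_\lambda$ with $\lambda=\eta/(2A)\le1/2$. Then $2^j\lambda^{2j-2}\le4\lambda^2$, which is (7). Moreover, $F(G)\le_{\rm cx}(C_0K/\lambda)\vartheta$.

In the symmetric case, use Bernstein's inequality $|P'(0)|\le2n\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $n$. By finite-dimensional duality, there is a finitely supported $\nu$ on $[-1/2,1/2]$, of total variation at most $2n$, that represents $P\mapsto P'(0)$ on these polynomials. Thus $\nu_1=1$, $\nu_j=0$ for $2\le j\le n$, and $|\nu_j|\le2n2^{-j}$ for all $j$.

The supremum in (7) is then at most $2n^22^{-n}$, so some $n\le C_\eta\log(2K)$ suffices. By symmetry, both $T_\rho f(G)$ and $-T_\rho f(G)$ are dominated by $C_0K\vartheta$. Hence (4) gives $F(G)\le_{\rm cx}2nC_0K\vartheta$. □

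### B.2 One correction step

Fix orthonormal $e_1,\dots,e_k$ with span $E$, and write $P^\perp=P_{E^\perp}$. Put $n_0=0$ and $n_l=\min\{2^{l-1},k\}$ for $1\le l\le L$, where $L$ is the first index with $n_L=k$. Then $\sum_{i\le l}n_i\le3n_l$.

For $x\in\mathbb R^k$, let $x_{[l]}$ be the block of coordinates $n_{l-1}+1,\dots,n_l$, and let $x_{\le l}$ be the first $n_l$ coordinates.

Let $\mathcal H=L^2(\gamma_k;\mathbb R^d)$, with elements regarded as random vectors under $\gamma_k$. For $X\in\mathcal H$, obtain $X_{\le l}$ by integrating out the input coordinates after $n_l$. Define
$$\|X\|_*=\max_{1\le l\le L}\frac{\|X_{\le l}\|_2}{\sqrt{n_l}},\qquad \iota(x)=\sum_{i\le k}x_ie_i .$$
This norm is equivalent to the norm of $\mathcal H$, and $\|\iota\|_*=1$. Controlling every prefix is what allows arbitrary positive eigenvalues of $\Delta$.

**Lemma 7 (Leak reduction).** *Let $V$ be centered, with an $\eta$-linearizer $F$ for some $\eta\le1/4$. Let $a>0$ and $0<h\le1$. Suppose that $X\in\mathcal H$ satisfies $X\le_{\rm cx}aV$ and $\|P^\perp X\|_*\le h^8$. Then some $X^+\in\mathcal H$ satisfies*
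$$X^+\le_{\rm cx}(a+h^3)V,$$
$$\|P^\perp X^+\|_*\le(1-h^2/4)h^8,\qquad \|X^+-\iota\|_*\le\|X-\iota\|_*+7h^3 .$$

*Proof.* Put $\varepsilon=h^8$, $\tau=h^5$, and $w=h^3$.

**Step 1: smoothing.** Let $\bar X=T_{e^{-w}}X$, $z=P^\perp X$, and $\bar z=P^\perp\bar X$. All three are centered. The Mehler operator is an $L^2$ contraction that commutes with taking prefixes, and it sends $\iota$ to $e^{-w}\iota$. Therefore
$$\bar X\le_{\rm cx}aV,\qquad \|\bar X-\iota\|_*\le\|X-\iota\|_*+h^3.\tag{8}$$

**Step 2: extracting a conditionally Gaussian part.** Take independent $\xi',\xi'',\xi'''\sim\gamma_k$ and $U\sim\mathrm{Unif}[0,1]$. Set
$$\xi=\sqrt U\,\xi'+\sqrt{1-U}\,\xi'',$$
$$\mathcal A_l=\sigma(U,\xi'_{\le l}),\qquad \mathcal F_l=\sigma(U,\xi'_{\le l},\xi''_{\le l},\xi'''_{\le l}).$$
Then $\xi\sim\gamma_k$, and its coordinates after $n_l$ are independent of $\mathcal F_l$. Hence
$$\mathbb E[\bar X(\xi)\mid\mathcal F_l]=\bar X_{\le l}(\xi).\tag{9}$$

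Define
$$D_l=\mathbb E\big[\bar z(\xi)\,(\xi''_{[l]})^\top\mid\mathcal A_l\big],\qquad Z_l=\sum_{i\le l}D_i\xi''_{[i]}\in E^\perp .$$
The summands of $Z_l$ are orthogonal in $L^2$. For $i\le l$, equation (9) and the definition of $D_i$ give
$$\mathbb E\langle\bar z_{\le l}(\xi),D_i\xi''_{[i]}\rangle=\mathbb E\langle\bar z(\xi),D_i\xi''_{[i]}\rangle=\mathbb E\|D_i\|_F^2 .$$
It follows that
$$\|\bar z_{\le l}(\xi)-Z_l\|_2^2=\|\bar z_{\le l}\|_2^2-\|Z_l\|_2^2,\qquad \|Z_l\|_2^2=\sum_{i\le l}\mathbb E\|D_i\|_F^2\le\varepsilon^2n_l.\tag{10}$$

Let $b$ be a coordinate in block $i$. The quantity $\mathbb E[\Psi_\alpha(\xi)\xi''_b\mid\mathcal A_i]$ vanishes unless $\alpha_b\ge1$ and $\alpha$ is supported in the first $i$ blocks. In that case, Gaussian integration by parts shows that it equals
$$\sqrt{\alpha_b(1-U)}\;U^{(|\alpha|-1)/2}\,\Psi_{\alpha-\mathbf 1_b}(\xi'),$$
where $\mathbf 1_b$ is the unit multi-index. For fixed $b$, these terms are orthogonal across $\alpha$. Also, $\mathbb E[(1-U)U^{j-1}]=1/(j(j+1))$.

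Write $z=\sum_{\alpha\ne0}z_\alpha\Psi_\alpha$, and count each $\alpha$ in the last block that it meets. This gives
$$\|Z_l\|_2^2\ge\sum_{\alpha}\frac{e^{-2w|\alpha|}\,|z_\alpha|^2}{|\alpha|(|\alpha|+1)},$$
where the sum is over nonzero $\alpha$ supported in the first $l$ blocks.

For $j\ge1$, the arithmetic–geometric mean inequality gives
$$2wj+\frac1{2j^2}\ge3(w^2/2)^{1/3}\ge2h^2 .$$
Hence $e^{-2wj}\big(1-\frac1{j(j+1)}\big)\le e^{-2h^2}$, and (10) yields
$$\|\bar z_{\le l}(\xi)-Z_l\|_2\le e^{-h^2}\varepsilon\sqrt{n_l}.\tag{11}$$

**Step 3: withholding directions.** We define $\mathcal A_l$-measurable matrices $\Pi_l$ and $Q_l$ recursively, starting from $Q_0=0$.

Let $N_l\subseteq\mathbb R^d$ be the spectral subspace of $Q_{l-1}$ for $[0,\tau^2/2]$. Let $N'_l$ be the spectral subspace of $D_l^\top D_l$ for the same interval. Let $\Pi_l$ be the orthogonal projection onto $\{v\in N_l':D_lv\in N_l\}$, and put
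$$Q_l=Q_{l-1}+D_l\Pi_lD_l^\top .$$

The increment is positive semidefinite, has range in $N_l$, and has norm at most $\tau^2/2$. So $Q_l$ preserves $N_l$, has norm at most $\tau^2$ there, and agrees with $Q_{l-1}$ on $N_l^\perp$. By induction and (10),
$$\|Q_l\|\le\tau^2,\qquad \mathbb E\operatorname{tr}Q_l\le\varepsilon^2n_l.\tag{12}$$

Counting the eigenvalues above $\tau^2/2$ gives
$$\operatorname{tr}(I-\Pi_l)\le\frac{2}{\tau^2}\big(\|D_l\|_F^2+\operatorname{tr}Q_{l-1}\big)\le\frac2{\tau^2}\sum_{i\le l}\|D_i\|_F^2 .$$
Thus $\mathbb E\operatorname{tr}(I-\Pi_l)\le2h^6n_l$.

Let $\Pi=\bigoplus_l\Pi_l$, and resample the withheld directions:
$$\tilde\xi=\sqrt U\,\xi'+\sqrt{1-U}\,\big(\Pi\xi''+(I-\Pi)\xi'''\big).$$
Given $\mathcal A_L$, the vector in parentheses is standard Gaussian. Therefore $\tilde\xi\sim\gamma_k$. Moreover,
$$\|(\xi-\tilde\xi)_{\le l}\|_2^2\le2\sum_{i\le l}\mathbb E\operatorname{tr}(I-\Pi_i)\le12h^6n_l.\tag{13}$$

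**Step 4: cancellation.** Put $\zeta_l=\sum_{i\le l}D_i\Pi_i\xi''_{[i]}$. Given $\mathcal A_L$, this sequence has independent centered Gaussian increments, and $\zeta_l$ has covariance $Q_l$.

With a further independent $G_0\sim\gamma_d$, define
$$G=-\zeta_L/w+(I-Q_L/w^2)^{1/2}G_0 .$$
This is well defined because $\|Q_L\|/w^2\le h^4\le1$, and $G\sim\gamma_d$. Define $X^+$ by
$$X^+(\tilde\xi)=\mathbb E\big[\bar X(\xi)+wF(G)\mid\tilde\xi\big].$$
By (4) and (8), $X^+\le_{\rm cx}(a+w)V$. This is the first claim.

To compute the prefixes of $X^+$, let
$$\mathcal G_l=\sigma\big(\mathcal A_l,\ \Pi_1\xi''_{[1]},\dots,\Pi_l\xi''_{[l]},\ \xi'''_{\le l}\big).$$
Then $\sigma(\tilde\xi_{\le l})\subseteq\mathcal G_l\subseteq\mathcal F_l$. Given $\mathcal A_l$, the vectors $(I-\Pi_i)\xi''_{[i]}$ with $i\le l$ are centered and independent of the other generators of $\mathcal G_l$. Hence
$$\mathbb E[Z_l\mid\mathcal G_l]=\zeta_l.\tag{14}$$

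Given $\mathcal A_L\vee\mathcal G_l$, the law of $G$ is $N(-\zeta_l/w,\ I-Q_l/w^2)$. Set
$$r_l=\mathbb E[wF(G)\mid\mathcal A_L\vee\mathcal G_l]+\zeta_l .$$
Apply (5) conditionally on $\mathcal A_L$, with $Q=Q_l/w^2$. Together with (12), this gives
$$\|r_l\|_2^2\le\frac{\eta^2}{w^2}\,\mathbb E\big[\|Q_l\|\operatorname{tr}Q_l\big]\le\eta^2h^4\varepsilon^2n_l.\tag{15}$$

By (9), (14), and the tower property,
$$X^+_{\le l}(\tilde\xi)=\mathbb E\big[\bar X_{\le l}(\xi)-Z_l+r_l\mid\tilde\xi_{\le l}\big].\tag{16}$$
Apply $P^\perp$ to (16), and use (11) and (15):
$$\|P^\perp X^+\|_*\le(e^{-h^2}+\eta h^2)\,\varepsilon\le(1-h^2/4)\,\varepsilon .$$
This is the second claim.

Finally, subtract $\iota_{\le l}(\tilde\xi)$ from (16). The result is the conditional expectation of
$$(\bar X-\iota)_{\le l}(\xi)+\iota_{\le l}(\xi-\tilde\xi)-Z_l+r_l .$$
Bound these four terms by (8), (13), (10), and (15), respectively. This gives
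$$\|X^+-\iota\|_*\le\|X-\iota\|_*+(1+\sqrt{12})h^3+2h^8\le\|X-\iota\|_*+7h^3 .\qquad\square$$

### B.3 Proof of Theorem 2

Set $h_0=1/500$ and $\eta=h_0^8$. Lemma 6 supplies an $\eta$-linearizer $F$ for $V=s\vartheta$. With $G\sim\gamma_d$, define
$$X_0(x)=\mathbb EF\big(\iota(x)+P^\perp G\big).$$
Then $X_0\le_{\rm cx}V$. Applying (5) to the projection onto $\operatorname{span}(e_1,\dots,e_{n_l})$ for each $l$ gives $\|X_0-\iota\|_*\le\eta$. In particular, $\|P^\perp X_0\|_*\le h_0^8$.

Let $h_{t+1}=h_t-h_t^3/32$. Then $h_t\downarrow0$ and $\sum_th_t^3=32h_0$. Bernoulli's inequality gives $h_{t+1}^8\ge(1-h_t^2/4)h_t^8$. We may therefore apply Lemma 7 successively with $h=h_t$. The resulting sequence satisfies $\|P^\perp X_t\|_*\le h_t^8$ and
$$X_t\le_{\rm cx}(1+32h_0)V\le_{\rm cx}2V,\qquad \|X_t-\iota\|_*\le\eta+224h_0<\tfrac12 .$$

The set
$$\{X\in\mathcal H:\ X\le_{\rm cx}2V,\ \|X-\iota\|_*\le1/2\}$$
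is closed, bounded, and convex, so it is weakly compact. The continuous convex function $\|P^\perp X\|_*$ attains its infimum on this set, and that infimum is zero. A minimizer $X$ takes values in $E$ almost surely.

By Jensen's inequality and the triangle inequality,
$$\sum_{i\le n_l}\mathbb E\langle X,e_i\rangle^2\ge\big(\|\iota_{\le l}\|_2-\|(X-\iota)_{\le l}\|_2\big)^2\ge n_l/4 .$$
For each $j\le k$, some $n_l$ lies in $[j/2,j]$. The sum over $i\le j$ is therefore at least $j/8$.

Since $X/(2s)\le_{\rm cx}\vartheta$, Strassen's theorem realizes its law as that of a posterior mean. This proves (1) with constant $1/(32s^2)$, which is at least $\kappa_K$ by Lemma 6.

Now let $\Delta$ have positive eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, with eigenvectors $e_1,\dots,e_k$, and put $\lambda_{k+1}=0$. For the experiment in (1), summation by parts gives
$$\operatorname{tr}(\Delta R_Y)=\sum_{j\le k}(\lambda_j-\lambda_{j+1})\sum_{i\le j}\mathbb E\langle m(Y),e_i\rangle^2\ge\kappa_K\operatorname{tr}\Delta_+ .$$
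Thus $\kappa(\vartheta)\ge\kappa_K$. Lemma 5 gives the final assertion. □

## C Priors with Small Margins

### C.1 Proof of Theorem 3

Let $n$ be the least integer with $2^n>\sum_{i<p}\binom di$. Choose $v_1,\dots,v_d\in\mathbb F_2^n$ successively, each avoiding all sums of fewer than $p$ earlier vectors, including the empty sum. Any $p$ of these vectors are then linearly independent.

For uniform $y\in\mathbb F_2^n$ and an independent uniform sign $\sigma$, set
$$\vartheta_i=\sigma(-1)^{v_i\cdot y}.$$
This prior is symmetric, with $p$-wise independent uniform coordinates, so it is isotropic. Its support has size $N\le2^{n+1}\le4(ed/p)^p$.

Let $\mathcal T$ be the convex hull of the support. Its vertices have norm $\sqrt d$ and form a symmetric set. Hence, for $g\sim\gamma_d$,
$$\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|\le\sqrt{2d\log N}.$$

Let $\mathsf G$ be an $r\times d$ standard Gaussian matrix, with $r=\lceil d/2\rceil$. The matrix deviation inequality (Liaw et al., 2017) states that, for a universal $C_1$ and every bounded set $\mathcal T$,
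$$\mathbb E\sup_{x\in\mathcal T}\big||\mathsf Gx|-\sqrt r\,|x|\big|\le C_1\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle| .$$
Also, $\mathbb E\|\mathsf G\|\le\sqrt r+\sqrt d\le2\sqrt d$. By Markov's inequality, there is a full-rank realization for which both random quantities are at most three times these bounds.

Let $E$ be its kernel, which has dimension $\lfloor d/2\rfloor$. Every $x\in\mathcal T$ satisfies
$$\sqrt{d/2}\,|x|\le6\sqrt d\,|P_{E^\perp}x|+3C_1\sqrt{2d\log N}.$$
Squaring gives $|x|^2\le144|P_{E^\perp}x|^2+72C_1^2\log N$. So $x^\top\Delta x\le72C_1^2\log N$ on $\mathcal T$.

Every posterior mean lies in $\mathcal T$. For every experiment, therefore,
$$\operatorname{tr}(\Delta R_Y)=\mathbb E[m(Y)^\top\Delta\,m(Y)]\le Cp\log(ed/p).\qquad\square$$

### C.2 Proof of Theorem 4

We use the standard fact that a centered vector with $\|\langle u,\vartheta\rangle\|_{L^p}\le A\sqrt p$, for all unit $u$ and all $p\ge2$, is $CA$-subgaussian. Note that $1\le B\le d/2$ when $d\ge2$.

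**Upper bound in (3).** This part does not need $\omega(4)<\infty$. Since $\kappa\le1$, we may assume $B\ge16$.

Choose $p_0\ge2$ with $\min\{\omega(p_0)^2,d\}\ge Bp_0/2$. Let $p$ be the least even integer with $p\ge p_0$, and put $d'=\lfloor Bp_0/4\rfloor$. Since $p\le2p_0$,
$$d'\ge Bp/16\ge p,\qquad d'\le d,\qquad d'\le\omega(p_0)^2/2 .$$

Take the prior of Theorem 3 in dimension $d'$, and append $d-d'$ independent signs. The result is symmetric and $p$-wise independent. We check (2) for a unit vector $u$ and a moment order $q\ge2$.

For $q\le p$, round $q$ up to an even integer. That moment agrees with the moment for independent signs, so Khintchine's inequality gives
$$\|\langle u,\vartheta\rangle\|_{L^q}\le\sqrt{q+1}\le\omega(q).$$
For $q>p$, split $u=(u',u'')$ after coordinate $d'$. Then
$$\|\langle u,\vartheta\rangle\|_{L^q}\le\sqrt{d'}\,|u'|+\sqrt q\,|u''|\le\sqrt{d'+q}\le\omega(q).$$

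Extend the contrast of Theorem 3 by zero. Since $\log(ex)/x$ decreases on $[1,\infty)$,
$$\kappa(\vartheta)\le C\,\frac{p}{d'}\log\frac{ed'}p\le\frac{C\log(2B)}B .$$

**Lower bound in (3).** Let $\vartheta$ be symmetric and isotropic, and suppose it satisfies (2). Put $b=2\omega(4)^2$ and
$$\vartheta'=\vartheta\,\mathbf 1\{|\vartheta|\le b\sqrt d\}.$$
By symmetry, $\vartheta'=\mathbb E[\vartheta\mid\vartheta']$, so $\vartheta'\le_{\rm cx}\vartheta$.

Markov's inequality gives $\mathbb P(|\vartheta|>b\sqrt d)\le b^{-2}$. For unit $u$, Cauchy–Schwarz then gives
$$\mathbb E\big[\langle u,\vartheta\rangle^2\,\mathbf 1\{|\vartheta|>b\sqrt d\}\big]\le\omega(4)^2/b=\tfrac12 .$$
So the covariance $\Sigma'$ of $\vartheta'$ satisfies $\Sigma'\succeq I/2$. Moreover,
$$\|\langle u,\vartheta'\rangle\|_{L^p}\le\min\{\omega(p),b\sqrt d\}\le b\sqrt{Bp}.$$
Thus $\Sigma'^{-1/2}\vartheta'$ is symmetric, isotropic, and $K$-subgaussian with $K=Cb\sqrt B$.

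Apply Theorem 2 to this vector and multiply by $\Sigma'^{1/2}$. Every $0\preceq R\preceq\kappa_K\Sigma'$ is then the covariance of a vector dominated by $\vartheta'$, and hence by $\vartheta$. This includes every $0\preceq R\preceq(\kappa_K/2)I$. By Lemma 5,
$$\kappa(\vartheta)\ge\frac{\kappa_K}2\ge\frac{c_\omega}{B\log^2(2B)} .$$

**The threshold.** If $\omega(p)/\sqrt p$ is bounded, all priors satisfying (2) share a subgaussian constant. Theorem 2 then gives $\inf_d\kappa_\omega(d)>0$.

If $\omega(p)/\sqrt p$ is unbounded, then $B_\omega(d)\to\infty$. The upper bound proved above gives $\kappa_\omega(d)\le\kappa_\omega^{\rm sym}(d)\to0$. □
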